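\documentclass{llncs}
\usepackage{amsfonts,amsmath,times}
\def\H{\mathcal{H}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\hVar{\widehat{\mathrm{Var}}}
\def\hCov{\widehat{\mathrm{Cov}}}
\def\limP{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{Stability Analysis for Kernel Canonical Correlation: Exact Conditions on the Regularization Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how quickly the regularization parameter $\eps_n$ of kernel canonical correlation analysis may vanish as the sample size $n$ grows. Fukumizu, Bach and Gretton proved consistency when $n\eps_n^3\to\infty$, and asked whether this order can be improved. For bounded kernels we give necessary and sufficient conditions. The algorithm is consistent for all distributions of finite mean square contingency if and only if $n\eps_n\to\infty$. If the normalized cross-covariance operator is only assumed compact, the condition is $n\eps_n/\log n\to\infty$. For convergence of the canonical functions in RKHS norm, it is $\liminf n\eps_n^2>0$. The first result reaches below the range of matrix concentration. We prove it by coding functions with a few data points, and then using algorithmic stability to pass from the sample to new data.
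\end{abstract}

{\small\noindent\textbf{keywords} statistical learning theory, kernel CCA, consistency, algorithmic stability, sample compression, RKHS}

\section{Introduction}

In canonical correlation analysis (CCA), one observes pairs $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, drawn independently from an unknown distribution $P$ with marginals $P_X,P_Y$. A pair might be a photograph and its caption. The task is to find functions $f,g$ for which $f(X)$ and $g(Y)$ are strongly correlated on future pairs. Kernel CCA \cite{Akaho,BJ} looks for them in reproducing kernel Hilbert spaces (RKHS) $\H_X,\H_Y$. We take these spaces to be separable, with measurable kernels $k_X,k_Y$ bounded by 1.

Rich kernels can make any sample of distinct points look perfectly correlated. The algorithm therefore adds a penalty $\eps\|f\|^2$ to each sample variance. The penalty also moves the solution, so $\eps=\eps_n$ must tend to 0. We ask how fast it may do so.

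The target is described by the covariance operators $\Sigma_X,\Sigma_Y,\Sigma_{YX}$ and the \textit{normalized cross-covariance operator} $V$, which satisfies $\Sigma_{YX}=\Sigma_Y^{1/2}V\Sigma_X^{1/2}$ (Section 2). As in \cite{FBG}, we assume that $V$ is compact and that its largest singular value $\rho>0$ is simple. A triple $(k_X,k_Y,P)$ with these properties is called a \textit{problem}. Let $\phi,\psi$ be unit vectors with $V\phi=\rho\psi$. They correspond to the \textit{canonical variates} $a\in L^2(P_X)$, $b\in L^2(P_Y)$. These are the most correlated pair of unit variance in the $L^2$ closures of the centered RKHS functions.

The usual way to guarantee compactness is to assume \textit{finite mean square contingency} \cite{Renyi,FBG}. This means that $P$ has a density $r$ with respect to $P_X\otimes P_Y$, and
\[
\chi:=\iint r(x,y)^2\,dP_X(x)\,dP_Y(y)<\infty .
\]
It holds for every bounded $r$ and every nondegenerate Gaussian distribution.

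Fukumizu, Bach and Gretton \cite{FBG} proved consistency when $n\eps_n^3\to\infty$. They obtained $L^2$ convergence for kernel CCA, assuming that $a,b$ come from RKHS functions, and RKHS-norm convergence for a variant called NOCCO. Their concluding remarks ask whether the order can be improved in either norm. For CCA of curves with a roughness penalty, Leurgans, Moyeed and Silverman \cite{LMS} had used $n\eps_n^2\to\infty$. Rates for kernel CCA are known under additional spectral assumptions \cite{CS,FL}, while the cubic condition still appears in recent work \cite{GKGK}.

Matrix concentration \cite{RV} improves the cubic condition to $n\eps_n/\log n\to\infty$ by a routine argument, which we include without claiming it as new. That method compares $\Sigma_X+\eps$ with its sample version. When $n\eps_n=o(\log n)$ the comparison can fail, because the sample can miss atoms of mass much larger than $\eps_n$. We show that the logarithm is needed under compactness alone, and that it is not needed under finite contingency.

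Our plan comes from Rudin's analysis of regularized regression \cite{Rudin}, which arrives at the same cubic condition. She uses algorithmic stability \cite{BE} to prove convergence as the regularization vanishes. Two close functionals have close minimizers when one of them grows quadratically, and the spectral theorem disposes of the bias. Kernel CCA is not convex, but its spectral gap supplies quadratic growth with a constant that does not shrink with $\eps$. One extra data point then has a relative effect of order $1/(n\eps)$ on the output at that point. (For leave-one-out bounds of this order in regression, see \cite{Zhang,MR}.) The main difficulty is to prove that the gap survives in the sample.

Theorem 1, our main result, treats finite contingency. Theorem 2 treats all problems. Neither requires $a,b$ to come from RKHS functions. Theorem 3 gives the condition for RKHS-norm convergence when they do. Throughout, $\eps=\eps_n\in(0,1]$ is a deterministic sequence tending to 0. Hats denote sample quantities, normalized by $1/n$, and $\limP$ is convergence in probability.

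\noindent\hrulefill\\
\noindent\textbf{Main Algorithm} (Kernel CCA): Let $(\hat f,\hat g)$ maximize $\hCov(f,g)$ over $\H_X\times\H_Y$, subject to
\[
\hVar(f)+\eps\|f\|^2=\hVar(g)+\eps\|g\|^2=1 .
\]
Put $\hat D_X=(\hat\Sigma_X+\eps)^{1/2}$ and $\hat D_Y=(\hat\Sigma_Y+\eps)^{1/2}$. The maximum $\hat\rho\le1$ is the largest singular value of
\[
\hat V=\hat D_Y^{-1}\hat\Sigma_{YX}\hat D_X^{-1}.
\]
The singular vectors $\hat\phi=\hat D_X\hat f$ and $\hat\psi=\hat D_Y\hat g$ are the output of NOCCO.

\noindent\hrulefill

We fix the common sign by $\langle\hat\phi,\phi\rangle\ge0$, and break ties measurably without regard to the order of the data. \textit{Kernel CCA is consistent} if
\[
\Var(\hat f-a)+\Var(\hat g-b)\limP0,
\]
where the variances are over a new pair. \textit{NOCCO is consistent} if $\|\hat\phi-\phi\|+\|\hat\psi-\psi\|\limP0$. Our counterexamples work for every choice of sign.

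\noindent\hrulefill
\begin{theorem}
Kernel CCA is consistent on every problem of finite mean square contingency if and only if
\[
n\eps_n\to\infty .
\]
The same is true of NOCCO, and this condition gives $\|\hat V-V\|\limP0$. Necessity holds already for Gaussian kernels on $\R$ and $\frac12\le r\le\frac32$.
\end{theorem}
\noindent\hrulefill
\begin{theorem}
Kernel CCA is consistent on every problem if and only if
\[
n\eps_n/\log n\to\infty .
\]
The same is true of NOCCO, and this condition gives $\|\hat V-V\|\limP0$. Necessity holds already for $V$ of rank one.
\end{theorem}
\noindent\hrulefill
\begin{theorem}
Consider the problems in which $a,b$ are the centered versions of functions $f_*\in\H_X$, $g_*\in\H_Y$, chosen with least norm. Then $\|\hat f-f_*\|+\|\hat g-g_*\|\limP0$ on every such problem if and only if
\[
\liminf_{n\to\infty}n\eps_n^2>0 .
\]
\end{theorem}
\noindent\hrulefill

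Section 2 collects the facts we need about covariance operators. The three theorems are proved in Sections 3, 4 and 5.

\section{Covariance Operators on an RKHS}

Write $Ph$ for the integral of $h$ with the data held fixed, and $\hat Ph$ for its sample mean. Expectation over the data is $\E$. Let $\Phi=k_X(X,\cdot)$ and $\Psi=k_Y(Y,\cdot)$, and let $u\otimes v$ be the operator $h\mapsto\langle v,h\rangle u$. Each statement about $X$ has a counterpart for $Y$.

\begin{itemize}
\item \textit{Covariances.} We have $\langle\Sigma_Xf,f\rangle=\Var(f)$ and $\langle\Sigma_{YX}f,g\rangle=\Cov(f,g)$. The operator $\Sigma_X$ has trace at most 1, and $\|\hat\Sigma_X-\Sigma_X\|=O_P(n^{-1/2})$. Positive operators satisfy $\|A^{1/2}-A'^{1/2}\|\le\|A-A'\|^{1/2}$, so
\[
\|\hat D_X-\Sigma_X^{1/2}\|\limP0. \tag{1}
\]

\item \textit{Normalization} \cite{Baker}. Let $U_X:\H_X\to L^2(P_X)$ be the partial isometry with $U_X\Sigma_X^{1/2}f=f-Pf$ and $\ker U_X=\ker\Sigma_X$. Then $V$ is defined by $\langle Vu,u'\rangle=P[(U_Xu)(U_Yu')]$, and $a=U_X\phi$, $b=U_Y\psi$.

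\item \textit{The gap.} Let $\rho_2,\hat\rho_2$ be the second singular values of $V,\hat V$ (zero if there are none), and let $\Delta=\rho-\rho_2>0$. Corresponding singular values differ by at most $\|\hat V-V\|$. Since $\rho$ is simple, $\|\hat V-V\|\limP0$ implies that NOCCO is consistent.

\item \textit{Convergence on the sample.} We have
\[
\hat\phi\limP\phi\quad\Longrightarrow\quad\hVar(\hat f-a)\limP0. \tag{2}
\]
Indeed, for fixed $f\in\H_X$, (1) gives
\[
\hVar(\hat f-f)\le\|\hat\phi-\hat D_Xf\|^2\limP\|\phi-\Sigma_X^{1/2}f\|^2=\Var(a-f).
\]
Also $\hVar(a-f)\limP\Var(a-f)$, and this number can be made arbitrarily small.

\item \textit{Uncorrelated variables.} Let $\xi$ be Hilbert-valued and $\zeta$ real, with $\Cov(\xi,\zeta)=0$. If one is bounded by $M$ and the other has total variance $v$, then
\[
\E\|\hCov(\xi,\zeta)\|^2\le16M^2v/n. \tag{3}
\]
To see this, center both variables. Each of $\hat P[\xi\zeta]$ and $(\hat P\xi)(\hat P\zeta)$ then has second moment at most $4M^2v/n$.
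\end{itemize}

We quote two results from probability. Below, $\epsilon_i$ are independent uniform signs.

\medskip\noindent\textbf{Symmetrization and Contraction} (\cite{LT}, Lemma 6.3 and Theorem 4.12) \textit{For a class of integrable functions $h$,
\[
\E\sup_h|\hat Ph-Ph|\le2\,\E\sup_h\Big|\frac1n\sum_i\epsilon_ih(Z_i)\Big|.
\]
If each $\varphi_i$ is $\kappa$-Lipschitz with $\varphi_i(0)=0$, and $t$ ranges over a bounded subset of $\R^n$, then $\E\sup_t|\sum_i\epsilon_i\varphi_i(t_i)|\le2\kappa\,\E\sup_t|\sum_i\epsilon_it_i|$.}

\medskip\noindent\textbf{Rudelson's Inequality} (\cite{RV}, Theorem 3.1) \textit{There is an absolute constant $C_0$ such that, if $\|\xi\|\le M$ and $\|P[\xi\otimes\xi]\|\le1$, then for $n\ge2$,
\[
\E\|(\hat P-P)[\xi\otimes\xi]\|\le C_0M\sqrt{(\log n)/n}
\]
whenever the right side is less than 1.}

\medskip\noindent This bound does not involve the dimension, so it extends to separable Hilbert spaces by projection.

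\section{Proof of Theorem 1}

For sufficiency, assume $\chi<\infty$ and $n\eps\to\infty$, and put
\[
R=4/\eps,\qquad\delta=R/n\to0 .
\]
Expand $r(x,y)=\sum_k\gamma_ka_k(x)b_k(y)$, with $(a_k)$ and $(b_k)$ orthonormal and $\gamma_k\downarrow0$. Then $V=\sum_k\gamma_k\,U_Y^*b_k\otimes U_X^*a_k$. For $c\in L^2(P_X)$ let $\hat T_Xc=\hat D_X^{-1}\hCov(\Phi,c)$, and set
\[
\hat V_d=\sum_{k\le d}\gamma_k\,\hat T_Yb_k\otimes\hat T_Xa_k .
\]
We split the error in two:
\[
\|\hat V-V\|\le\underbrace{\|\hat V-\hat V_d\|}_{\text{variance}}+\underbrace{\|\hat V_d-V\|}_{\text{bias}}. \tag{4}
\]
The first term contains the accidental correlations in the sample. The second measures the effect of regularization on a few fixed functions. After bounding them, we pass to new data with the following lemma.

\medskip\noindent\underline{def}\quad On $\H_X\oplus\H_Y$, let $\hat v=(\hat f,\hat g)$ and
\[
B(f,g)=(\hat D_X^2f,\hat D_Y^2g),\qquad C(f,g)=(\hat\Sigma_{YX}^*g,\hat\Sigma_{YX}f),\qquad\|v\|_B^2=\langle Bv,v\rangle .
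\]
Thus $C\hat v=\hat\rho B\hat v$ and $\|\hat v\|_B^2=2$.

\medskip Lemma 1.1 does for maximizers of correlation what Lemma 1.1 of \cite{Rudin} does for minimizers of convex functionals. It is a case of the Davis--Kahan theorem \cite{DK}.

\medskip\noindent\textbf{Lemma 1.1.} \textit{Write any vector $v$ as $\alpha\hat v+h$, with $\langle B\hat v,h\rangle=0$. For every $t>\hat\rho_2$,}
\[
\|h\|_B\le\frac{\|B^{-1/2}(C-tB)v\|}{t-\hat\rho_2}.
\]
\begin{proof}
The nonzero eigenvalues of $B^{-1/2}CB^{-1/2}$ are plus and minus the nonzero singular values of $\hat V$. Hence $\langle Ch,h\rangle\le\hat\rho_2\|h\|_B^2$, and
\[
(t-\hat\rho_2)\|h\|_B^2\le\langle(tB-C)h,h\rangle=\langle(tB-C)v,h\rangle .
\]
Now apply Cauchy--Schwarz. \qed
\end{proof}

\noindent\textbf{Variance Term} Give the kernels $\tilde k_X=(k_X+1)/2$ and $\tilde k_Y=(k_Y+1)/2$ their RKHS norms, both written $\|\cdot\|_\sim$. Call $(f,g)$ \textit{feasible} if
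\[
\|f\|_\sim^2,\ \|g\|_\sim^2\le R\qquad\text{and}\qquad\hat Pf^2,\ \hat Pg^2\le1 .
\]
For a unit vector $u\in\H_X$, let $f_0=\hat D_X^{-1}u$ and $f=f_0-\hat Pf_0$. Then $\hat Pf^2\le1$ and $\|f\|_\sim^2\le2\|f_0\|^2+2(\hat Pf_0)^2\le R$. Moreover
\[
\langle\hat T_Xc,u\rangle=\hat P[cf]. \tag{5}
\]
It follows that
\[
\|\hat V-\hat V_d\|\le\sup_{\text{feasible }(f,g)}\Big|\hat P[fg]-\sum_{k\le d}\gamma_k\hat P[a_kf]\hat P[b_kg]\Big|. \tag{6}
\]

The danger in (6) is that $f$ and $g$ are both very large on the same few data points. We treat large values separately, as Kahn and Szemer\'edi did for random graphs \cite{FKS}; see \cite{Tikh} for a recent version based on counting level sets. Our count uses the perceptron argument \cite{Nov} as a sample compression scheme \cite{LW,GHW}. We run it through all scales on one budget, with tolerances adapted to $r$.

\medskip\noindent\underline{def}\quad Let $w(x)=\int r(x,y)^2dP_Y(y)$. Then $Pw=\chi$, and we may assume $1\le w<\infty$ everywhere. Fix $\tau\ge192\chi$ and let $J=\lfloor\log_2R\rfloor$. For $j\ge0$, put
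\[
K_j(x)=\max\{\tau,2^j/w(x)\},\qquad s_j(x)=\sqrt{2^j\log K_j(x)} .
\]
Define $w',K'_j,s'_j$ as functions of $y$ in the same way.

\medskip Note that $s_j^2\ge2^j$ and $s_{j+1}^2\le4s_j^2$. Summing separately over $2^j\le\tau w$ and $2^j>\tau w$ gives
\[
\sum_{j\ge0}2^jK_j^{-2}\le4w/\tau . \tag{7}
\]

\noindent\textbf{Lemma 1.2.} \textit{If $\|f\|_\sim^2\le R$, there are integers $q_{il}$, $1\le i\le n$, $0\le l\le J$, such that the functions
\[
F_j=\sum_{l=j}^J\sum_{i=1}^nq_{il}\,s_l(X_i)\,\tilde k_X(X_i,\cdot) \tag{8}
\]
satisfy:}
\begin{description}
\item[(a)] $|F_j(X_i)-f(X_i)|\le\max\{|f(X_i)|/2,\ s_j(X_i)\}$ \textit{for all $i$ and all $j\le J$;}
\item[(b)] $\sum_{i,l}|q_{il}|\,s_l(X_i)^2\le R$;
\item[(c)] \textit{the sum of $f(X_i)^2$, over those $i$ with some $q_{il}\ne0$, is at most $8R$.}
\end{description}
\begin{proof}
Start with $F=0$ and $q=0$, and go through $j=J,J-1,\dots,0$. At stage $j$, repeat the following step as long as $F$ violates (a) at some $i$. Let $e=f(X_i)-F(X_i)$ and $s=s_j(X_i)$. Round $e/s$ toward zero to an integer $p$, which is nonzero. Add $p$ to $q_{ij}$, and add $ps\,\tilde k_X(X_i,\cdot)$ to $F$.

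We have $|e|/2\le|ps|\le|e|$ and $\tilde k_X(X_i,X_i)\le1$. So the step lowers $\|f-F\|_\sim^2$ by at least
\[
2pse-p^2s^2\ \ge\ pse\ \ge\ \max\{|p|s^2,\ f(X_i)^2/8\}\ \ge\ 1 .
\]
The total decrease is at most $R$. Hence every stage ends, and (b) and (c) hold. At the end of stage $j$ we have $F=F_j$, which gives (a). \qed
\end{proof}

\noindent\textbf{Lemma 1.3.} \textit{Let $\delta\le24^{-2}$ and $W(x)=32\tau\log(2\tau)\,w(x)$. With probability at least $1-5e^{-1/\sqrt\delta}$, every feasible pair satisfies
\[
\hat P\big[m\,\one\{m\ge W\}\big]\le C_1\big(\tau^{-1/4}+\chi/\tau+\sqrt\delta\big),
\]
where $m(x,y)=\min\{f(x)^2,g(y)^2\}$ and $C_1$ is an absolute constant.}

\begin{proof}
\textit{Step 1: codes.} Fix $0\le j\le J$. A \textit{code of level $j$} is any pair of integer arrays $(q_{il}),(q'_{il})$, indexed by $i\le n$ and $j\le l\le J$. Its support $I_j$ is the set of $i$ with a nonzero entry in either array. It defines $F_j$ by (8), and $F'_j$ likewise. It also defines two sets and a length:
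\[
A_j=\{x:|F_j(x)|\ge2s_j(x)\},\qquad A'_j=\{y:|F'_j(y)|\ge2s'_j(y)\},
\]
\[
\ell_j=2\sum_{l=j}^J\sum_i\big(|q_{il}|\log K_l(X_i)+|q'_{il}|\log K'_l(Y_i)\big).
\]
For a fixed code, these objects depend only on $(Z_i)_{i\in I_j}$.

Let $e^{\Lambda_j}$ be the sum of $\E e^{-\ell_j}$ over all codes of level $j$. Summing geometric series,
\[
e^{\Lambda_j}=\Big(P\prod_{l=j}^J(1+\eta_l)\Big)^n,\qquad
1+\eta_l=\frac{1+K_l^{-2}}{1-K_l^{-2}}\cdot\frac{1+(K'_l)^{-2}}{1-(K'_l)^{-2}} .
\]
Here $\eta_l\le3(K_l^{-2}+(K'_l)^{-2})\le1/2$. Telescoping the product gives
\[
\Lambda_j\le n\sum_{l=j}^J(3/2)^{l-j}P\eta_l.
\]
By (7), therefore,
\[
\sum_j2^j\Lambda_j\le4n\sum_l2^lP\eta_l\le96\,n\chi/\tau . \tag{9}
\]

\textit{Step 2: one inequality for all codes.} Let $t$ be one of the three bounded functions $-\one_{A_j}(x)$, $-\one_{A'_j}(y)$ and
\[
t_j=\tfrac14\,\one_{A_j}\one_{A'_j}\,\one\{2^j\ge\tau\min(w,w')\}\,\log\max(K_j,K'_j).
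\]
Conditioning on $(Z_i)_{i\in I_j}$ shows that
\[
\E\Big[e^{-\ell_j}\prod_{i\notin I_j}\frac{e^{t(Z_i)}}{Pe^t}\Big]=\E e^{-\ell_j}.
\]
Sum over codes and apply Markov's inequality, with $u_j=\delta^{-1/2}+J-j$. Outside an event of probability at most $3\sum_je^{-u_j}\le5e^{-1/\sqrt\delta}$, we obtain
\[
\sum_{i\notin I_j}t(Z_i)\le(n-|I_j|)\log Pe^t+\ell_j+\Lambda_j+u_j \tag{10}
\]
for all levels, all codes and all three choices of $t$. Assume this from now on.

Given a feasible pair, apply Lemma 1.2 to $f$ and to $g$. The entries with $l\ge j$ form a code of level $j$. By (b), $|I_j|\le2R\le n/2$ and $\sum_j2^j\ell_j\le8R$. Also $\sum_j2^ju_j\le2R(\delta^{-1/2}+1)$. Together with (9), this gives
\[
\beta:=\frac1n\sum_j2^j(\ell_j+\Lambda_j+u_j)\le12\sqrt\delta+96\chi/\tau\le1 . \tag{11}
\]

\textit{Step 3: the sets have small probability.} If $X_i\in A_j$, then (a) forces $f(X_i)^2\ge s_j(X_i)^2\ge2^j$. Hence $\sum_j2^j\hat P\one_{A_j}\le2\hat Pf^2\le2$. For $t=-\one_{A_j}$ we have $\log Pe^t\le-P_X(A_j)/2$, so (10) yields
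\[
P_X(A_j)\le4\hat P\one_{A_j}+4(\ell_j+\Lambda_j+u_j)/n .
\]
Put $\pi_j=2^jP_X(A_j)$ and $\pi'_j=2^jP_Y(A'_j)$. By (11), and by the same argument for $Y$,
\[
\sum_j\pi_j\le12,\qquad\sum_j\pi'_j\le12 . \tag{12}
\]

\textit{Step 4: few data points lie in both sets.} Pointwise,
\[
e^{t_j}-1\le\one_{A_j}\one_{A'_j}\big(K_j^{1/4}\one\{2^j\ge\tau w\}+(K'_j)^{1/4}\one\{2^j\ge\tau w'\}\big).
\]
If $2^j\ge\tau w(x)$, then $w(x)=2^j/K_j(x)$, and Cauchy--Schwarz gives
\[
K_j(x)^{1/4}\int_{A'_j}r(x,y)\,dP_Y(y)\le K_j(x)^{1/4}\sqrt{w(x)P_Y(A'_j)}\le\tau^{-1/4}\sqrt{\pi'_j}.
\]
The other term is symmetric. Therefore
\[
2^j\log Pe^{t_j}\le\tau^{-1/4}\Big(\pi_j\sqrt{\pi'_j}+\pi'_j\sqrt{\pi_j}\Big).
\]
Combining this with (10) and (12), we find
\[
\frac1n\sum_j\sum_{i\notin I_j}2^jt_j(Z_i)\le84\,\tau^{-1/4}+\beta . \tag{13}
\]

\textit{Step 5: summation.} By (c), the points of $I_0$ contribute at most $16\delta$ to $\hat Pm$. Take $i\notin I_0$ with $m(Z_i)\ge W(X_i)$, and evaluate all functions below at $Z_i$.

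Let $\sigma_j=\max(s_j,s'_j)$, and let $j_0$ be the least $j$ with $2^j\ge\tau\min(w,w')$. Then $2^{j_0}<2\tau\min(w,w')$, so $16\sigma_{j_0}^2\le W\le m$. Let $j\ge j_0$ be the largest index with $16\sigma_j^2\le m$. Since $2^j\le m\le R$, we have $j\le J$. Maximality gives $m<64\sigma_j^2$.

Now $|f|\ge4s_j$, so (a) gives $|F_j|\ge|f|/2\ge2s_j$. Thus $X_i\in A_j$, and likewise $Y_i\in A'_j$. It follows that $2^jt_j=\sigma_j^2/4\ge m/256$. Since $I_j\subset I_0$, (13) implies
\[
\hat P\big[m\,\one\{m\ge W\}\big]\le16\delta+256\,(84\,\tau^{-1/4}+\beta).
\]
With (11), this is the assertion. \qed
\end{proof}

We can now estimate (6). Let $f_L,g_L$ be $f,g$ clipped to $[-L,L]$. In what follows $\tau,L,d$ are fixed, and each $o_P(1)$ is uniform over feasible pairs.

We have $|fg|=\sqrt m\,\max(|f|,|g|)$. Also, $\max(|f|,|g|)>L$ on at most a fraction $2/L^2$ of the sample. By Cauchy--Schwarz,
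\begin{align*}
\big|\hat P[fg-f_Lg_L]\big|^2&\le2\hat P\big[m\,\one\{\max(|f|,|g|)>L\}\big]\\
&\le2\hat P[m\,\one\{m\ge W\}]+2\hat P[W\one\{W>L\}]+4/L, \tag{14}\\
\big|\hat P[a_k(f-f_L)]\big|^2&\le\hat P[a_k^2\one\{a_k^2>L\}]+1/L. \tag{15}
\end{align*}

For $c\in L^2(P_X)$, the reproducing property gives
\[
\E\sup_{\|f\|_\sim^2\le R}\Big|\frac1n\sum_i\epsilon_ic(X_i)f(X_i)\Big|\le\sqrt{\delta\,Pc^2}.
\]
Apply symmetrization and contraction, noting that $a_kf_L$ is $a_kf$ clipped at $\pm L|a_k|$, and that $4f_Lg_L=(f_L+g_L)^2-(f_L-g_L)^2$. We find that $\hat P-P$ is uniformly $o_P(1)$ on the functions $f_Lg_L$, $f_L^2$, $g_L^2$, $a_kf_L$ and $b_kg_L$, for $k\le d$. In particular $Pf_L^2,Pg_L^2\le1+o_P(1)$. In the expansion
\[
P[f_Lg_L]=\sum_k\gamma_kP[a_kf_L]P[b_kg_L],
\]
the terms with $k>d$ contribute at most $\gamma_{d+1}(Pf_L^2\,Pg_L^2)^{1/2}$ in absolute value. Hence
\[
\Big|\hat P[f_Lg_L]-\sum_{k\le d}\gamma_k\hat P[a_kf_L]\hat P[b_kg_L]\Big|\le\gamma_{d+1}+o_P(1).
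\]

Remove the clipping with (14), (15) and Lemma 1.3. The functions $W,a_k^2,b_k^2$ are integrable and do not depend on $n$, so the law of large numbers applies to them. Letting $n\to\infty$, then $L\to\infty$, then $\tau\to\infty$, we conclude that
\[
\|\hat V-\hat V_d\|\le\gamma_{d+1}+o_P(1). \tag{16}
\]

\noindent\textbf{Bias Term} We claim that $\hat T_Xc\limP U_X^*c$ for every $c\in L^2(P_X)$. By (5), $\E\|\hat T_Xc\|^2\le Pc^2$, so it is enough to check this on a set with dense span.

If $c=f-Pf$ with $f\in\H_X$, then $\hat T_Xc=\hat D_Xf-\eps\hat D_X^{-1}f$. The spectral theorem gives $\|\eps\hat D_X^{-1}\|\le\sqrt\eps$. By (1), the limit is $\Sigma_X^{1/2}f=U_X^*c$.

If $c$ is orthogonal to all such functions, then $U_X^*c=0$ and $\Cov(\Phi,c)=0$. By (3), $\E\|\hat T_Xc\|^2\le16Pc^2/(n\eps)\to0$. This proves the claim.

Thus $\|\hat V_d-V\|\le\gamma_{d+1}+o_P(1)$. Since $d$ is arbitrary, (4) and (16) give $\|\hat V-V\|\limP0$. In particular, NOCCO is consistent.

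\medskip\noindent\textbf{Passage to New Data} By (2), $\hat f$ is close to $a$ on the sample. It could still be large in regions that the sample has missed. Algorithmic stability excludes this.

\medskip\noindent\textbf{Lemma 1.4.} \textit{Consider any problem, and let $n\eps_n\to\infty$. Suppose that $\|\hat V-V\|\limP0$ both for $n$ points with parameter $\eps_n$ and for $n+1$ points with parameter $n\eps_n/(n+1)$. Then kernel CCA is consistent.}

\begin{proof}
Mark the quantities for the larger sample by $+$, so that its solution is $v^+=(f^+,g^+)$, with value $\rho^+$. Put
\[
p=\frac{k_X(X_{n+1},\cdot)-\hat P\Phi}{\sqrt{n+1}},\qquad p'=\frac{k_Y(Y_{n+1},\cdot)-\hat P\Psi}{\sqrt{n+1}} .
\]
Then $\|\hat D_X^{-1}p\|^2$ and $\|\hat D_Y^{-1}p'\|^2$ are at most $\delta$. After multiplication by $(n+1)/n$, the operators for the larger sample are
\[
\hat D_X^2+p\otimes p,\qquad\hat D_Y^2+p'\otimes p',\qquad\hat\Sigma_{YX}+p'\otimes p .
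\]
Testing with $\hat v$ shows that $\rho^+\ge(\hat\rho-\delta)/(1+\delta)\ge\hat\rho-2\delta$.

Let $\theta=\langle p,f^+\rangle$, $\theta'=\langle p',g^+\rangle$ and $\omega=(\theta^2+\theta'^2)^{1/2}$. The eigenvalue equation and the normalization for $v^+$ read
\[
(C-\rho^+B)v^+=\big((\rho^+\theta-\theta')p,\ (\rho^+\theta'-\theta)p'\big),\qquad\|v^+\|_B^2=2+\tfrac2n-\omega^2 .
\]
In particular $\omega^2\le\delta\|v^+\|_B^2\le4\delta$.

Let $G=\{\|\hat V-V\|\le\Delta/4\}$. This event depends only on the first $n$ points, and its probability tends to 1. On $G$ we have $\rho^+-\hat\rho_2\ge\Delta/4$ for large $n$. Lemma 1.1 gives $v^+=\alpha\hat v+h$, with
\[
\|h\|_B\le8\sqrt\delta\,\omega/\Delta,\qquad\text{hence}\qquad|\theta-\alpha\langle p,\hat f\rangle|\le8\delta\omega/\Delta . \tag{17}
\]
This is the stability bound.

Since $2\alpha^2=\|v^+\|_B^2-\|h\|_B^2$, we have $|\alpha|\ge1/2$ on $G$ for large $n$. Moreover $\alpha\limP1$. Indeed, $\hVar(f^+-\alpha\hat f)\le\|h\|_B^2\to0$ on $G$. By (2), both $\hVar(\hat f-a)$ and $\hVar(f^+-a)\le2\hVar{}^+(f^+-a)$ tend to 0. So $(1-\alpha)^2\hVar(\hat f)\limP0$, while $\hVar(\hat f)\limP1$.

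Next, observe that
\[
\sqrt{n+1}\,\theta=\tfrac{n+1}{n}\big(f^+(X_{n+1})-\hat P^+f^+\big).
\]
The solution $v^+$ is symmetric in its $n+1$ data points. Therefore $(n+1)\E\omega^2\le8$, and
\[
\E\big(f^+(X_{n+1})-\hat P^+f^+-a(X_{n+1})\big)^2=\E\big[\hVar{}^+(f^+-a)+(\hat P^+a)^2\big]\to0 .
\]
The limit follows from (2), because $\hVar{}^+(f^+-a)\le2+2\hat P^+a^2$ is uniformly integrable.

Let $\xi=\hat f(X_{n+1})-\hat P\hat f=\sqrt{n+1}\,\langle p,\hat f\rangle$. By (17), we now have
\[
\E\big[\one_G(\alpha\xi-a(X_{n+1}))^2\big]\to0.
\]
Write $\xi-a=\alpha^{-1}(\alpha\xi-a)+(\alpha^{-1}-1)a$. On $G$, $\alpha^{-1}$ is bounded and tends to 1 in probability, so $\E[\one_G(\xi-a(X_{n+1}))^2]\to0$. Finally,
\[
\Var(\hat f-a)\le\E\big[(\xi-a(X_{n+1}))^2\mid Z_1,\dots,Z_n\big].
\]
Hence $\Var(\hat f-a)\limP0$, and the same argument applies to $\hat g$. \qed
\end{proof}

Both parameter sequences in Lemma 1.4 satisfy the condition of Theorem 1. This completes the proof of sufficiency.

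\medskip\noindent\textbf{Necessity} The next lemma lets us detect failure from the value $\hat\rho$ alone.

\medskip\noindent\textbf{Lemma 1.5.} \textit{Let $X,Y$ take countably many values. If kernel CCA or NOCCO is consistent, with any choice of sign, then $\hat\rho\limP\rho$.}
\begin{proof}
It suffices to show that $\hVar(\hat f-a)$ and $\hVar(\hat g-b)$ tend to 0, since then $\hat\rho=\hCov(a,b)+o_P(1)$. For NOCCO this is (2).

For kernel CCA, let $p_x,\hat p_x$ be the true and sample masses. The array with entries $\sqrt{\hat p_x\hat p_{x'}/2}\,(\hat f(x)-\hat f(x'))$ has squared $\ell^2$ norm $\hVar(\hat f)\le1$. Entrywise it converges in probability to $\sqrt{p_xp_{x'}/2}\,(a(x)-a(x'))$, an array of norm 1. It therefore converges in $\ell^2$. So does the array with $a$ in place of $\hat f$, whose norm tends to 1. The squared distance between these two arrays is $\hVar(\hat f-a)$. \qed
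\end{proof}

Suppose that $n\eps_n\le c$ along a subsequence, and choose $0<\rho<\min\{\frac12,\frac1{1+4c}\}$. Let $S,S'$ be uniform signs with correlation $\rho$. Independently of them and of each other, let $N,N'$ take each value $j\ge1$ with probability proportional to $j^{-3/2}$. Put $X=2SN$ and $Y=2S'N'$, so that $r=1+\rho\,\mathrm{sgn}(xy)$. Use the kernel $e^{-(x-x')^2}$ on both sides.

The Gram matrix $\Gamma$ of the lattice $2\mathbb Z$ has off-diagonal row sums below $1/2$, so $\|\Gamma^{-1}\|\le2$ on $\ell^2$. For each lattice point $x$, the function $\sum_{x'}(\Gamma^{-1})_{xx'}k_X(x',\cdot)$ has squared norm at most 2. On the lattice it equals the indicator of $x$. In particular the RKHS is dense in $L^2$, and $V$ has rank one with singular value $\rho$.

Let $T=n^{9/10}$. Since $n\Pr(N>T,N'>T)$ has order $n^{1/10}$, with probability tending to 1 some $i$ has $N_i,N'_i>T$. The expected number of such $i$ for which $N_i$ or $N'_i$ is repeated in its own sample is $O(n^2T^{-5/2})=o(1)$. So, with probability tending to 1, there is an $i$ for which $X_i$ and $Y_i$ each occur only once.

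The indicators of these two values have sample variances and covariance all equal to $v=(n-1)/n^2\ge1/(2n)$. Along the subsequence,
\[
\hat\rho\ge\frac v{v+2\eps}\ge\frac1{1+4c}>\rho .
\]
By Lemma 1.5, neither algorithm is consistent. \qed

\section{Proof of Theorem 2}

Assume first that $n\eps/\log n\to\infty$.

\medskip\noindent\underline{def}\quad $D_X=(\Sigma_X+\eps)^{1/2}$ and $Q_X=\hat D_X^{-1}D_X$, and likewise for $Y$.

\medskip\noindent\textbf{Variance Term} The vector $\xi=(D_X^{-1}(\Phi-P\Phi),D_Y^{-1}(\Psi-P\Psi))$ satisfies
\[
\|\xi\|^2\le8/\eps,\qquad\|P[\xi\otimes\xi]\|\le2,\qquad\E\|\hat P\xi\|^2\le8/(n\eps).
\]
Apply Rudelson's inequality to $\xi/\sqrt2$ and read off the blocks:
\[
\|D_X^{-1}\hat D_X^2D_X^{-1}-I\|\limP0,\qquad\|D_Y^{-1}(\hat\Sigma_{YX}-\Sigma_{YX})D_X^{-1}\|\limP0 . \tag{18}
\]
The first limit gives $\|Q_X\|\limP1$, and likewise $\|Q_Y\|\limP1$.

\medskip\noindent\textbf{Bias Term} By the spectral theorem, $D_X^{-1}\Sigma_X^{1/2}$ converges strongly to the projection onto $(\ker\Sigma_X)^\perp$. Since $V$ is compact, $D_Y^{-1}\Sigma_{YX}D_X^{-1}\to V$ in norm. With (18), this gives $\|\hat V-Q_YVQ_X^*\|\limP0$.

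For fixed $f\in\H_X$, we have $D_Xf\to\Sigma_X^{1/2}f$ and
\[
Q_XD_Xf=\hat D_Xf+\hat D_X^{-1}(\Sigma_X-\hat\Sigma_X)f\limP\Sigma_X^{1/2}f .
\]
Hence $Q_Xu\limP u$ for every $u\perp\ker\Sigma_X$. Using compactness once more, $\|\hat V-V\|\limP0$. The same argument applies to the second parameter sequence in Lemma 1.4, so both algorithms are consistent.

\medskip\noindent\textbf{Necessity} Suppose that $n\eps_n\le c\log n$ along a subsequence, and choose $0<\rho<1/(1+32c)$. Let $N$ take each value $j\ge0$ with probability $p_j=1/((j+1)(j+2))$. Given $N$, let $S,S'$ be uniform signs, with correlation $\rho$ if $N=0$ and independent otherwise.

Put $X=(N,S)$ and $Y=(N,S')$. Use the feature maps $\Phi=Se_N$ and $\Psi=S'e_N$ into $\ell^2$, where $(e_j)$ is the standard basis. Then $V=\rho\,e_0\otimes e_0$.

The number of $j$ with $\frac18\log n\le np_j\le\frac14\log n$ has order $\sqrt{n/\log n}$. Let $m_j$ count the data points with $N_i=j$. For each such $j$, Chebyshev's inequality gives
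\[
\tfrac1{16}\log n\le m_j\le\tfrac12\log n \tag{19}
\]
with probability at least $1-32/\log n$. By Markov's inequality, at least half of these $j$ satisfy (19), with probability tending to 1.

Condition on $N_1,\dots,N_n$. For these $j$, the events that $S_i=S'_i$ whenever $N_i=j$ are independent. They have probabilities $2^{-m_j}\ge n^{-0.35}$, so one of them occurs with probability tending to 1. The functions $f=e_j$ and $g=e_j$ then agree on the sample, with sample variance
\[
v\ge\frac{m_j}n-\frac{m_j^2}{n^2}\ge\frac{\log n}{32n}.
\]
Along the subsequence, $\hat\rho\ge v/(v+\eps)\ge1/(1+32c)>\rho$. Lemma 1.5 finishes the proof. \qed

\medskip\noindent\textit{Remark.} Boundedness of the kernels cannot be replaced by integrability of $k_X(X,X)$ and $k_Y(Y,Y)$, because then no sequence $\eps_n\to0$ works for kernel CCA. To see this, choose increasing $n_j\ge2^{j+1}$ with $\eps_{n_j}\le2^{-j}$. In the example above, take $p_j=1/n_j$ for $j\ge1$, and multiply the $j$th features by $\sqrt{n_j\eps_{n_j}}$. The kernels are then integrable. For $n=n_j$, we have $m_j=1$ with probability at least $1/e$, and in that case $\hat\rho\ge1/3$. Take $\rho<1/3$ and apply Lemma 1.5, whose proof for kernel CCA does not use boundedness.

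\section{Proof of Theorem 3}

Assume $\liminf n\eps^2>0$, so that Theorem 2 and (18) apply. The least-norm choice means that $f_*\perp\ker\Sigma_X$, and we have $\phi=\Sigma_X^{1/2}f_*$. The variable $\zeta=g_*(Y)-\rho f_*(X)$ is bounded, say by $M$, and
\[
\Cov(\Phi,\zeta)=\Sigma_X^{1/2}(V^*\psi-\rho\phi)=0 .
\]
Apply Lemma 1.1 with $t=\rho$ to $v_*=(f_*,g_*)=\alpha\hat v+h$. With probability tending to 1,
\[
\|h\|\le\eps^{-1/2}\|h\|_B\le\frac2{\Delta\sqrt\eps}\,\|B^{-1/2}(C-\rho B)v_*\| .
\]
The first component of $(C-\rho B)v_*$ is $\hCov(\Phi,\zeta)-\rho\eps f_*$, and the second is symmetric. Since $\hat D_X^{-1}=Q_XD_X^{-1}$ and $\|Q_X\|\limP1$, there are two terms to bound.

\medskip\noindent\textbf{Variance Term} Let $\mu_k$ be the eigenvalues of $\Sigma_X$. By (3),
\[
\frac1\eps\,\E\|\hCov(D_X^{-1}\Phi,\zeta)\|^2\le\frac{16M^2}{n\eps^2}\sum_k\frac{\eps\mu_k}{\mu_k+\eps}.
\]
The factor in front is bounded. The sum tends to 0 by dominated convergence, because $\sum_k\mu_k\le1$.

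\medskip\noindent\textbf{Bias Term} We argue as in \cite{Rudin}. The spectral measure $\nu$ of $f_*$ for $\Sigma_X$ has no atom at 0, so
\[
\frac1\eps\,\|\eps D_X^{-1}f_*\|^2=\int\frac\eps{z+\eps}\,d\nu(z)\to0 .
\]

Thus $\|h\|\limP0$, and in particular $\hVar(f_*-\alpha\hat f)\limP0$. By (2), $\hVar(f_*-\hat f)\limP0$ and $\hVar(\hat f)\limP1$. It follows that $\alpha\limP1$, and so $\hat v\limP v_*$.

\medskip\noindent\textbf{Necessity} If $\liminf n\eps_n^2=0$, we can choose $n_1<n_2<\cdots$ with
\[
(1+n_k\eps_{n_k})^2\le4^{-k}n_k .
\]
Divide the positive integers into blocks of sizes $n_1^3,n_2^3,\dots$. Let $N$ have mass $1/2$ at 0, and mass $2^{-k-1}$ spread uniformly over block $k$. Let $S$ be an independent uniform sign, and put $X=(N,S)$ with $\Phi=Se_N$.

Let $Y=S$ if $N=0$, and let $Y$ be an independent uniform sign otherwise. Use $k_Y(y,y')=yy'$, and identify $\H_Y$ with $\R$. Then $V$ has rank one, $f_*=\sqrt2\,e_0$ and $g_*=1$.

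Suppose the conclusion of the theorem holds, even up to sign. Then $|\hat g|\limP1$ and $|\hat P\hat f|\le\|\hat f\|\,\|\hat P\Phi\|\limP0$. If $N_i=j$ for exactly one $i$, then coordinate $j$ of the equation $\hat\rho\hat D_X^2\hat f=\hat\Sigma_{YX}^*\hat g$ is
\[
\hat\rho\,(1+n\eps)\hat f_j=S_i\big[\hat g\cdot(Y_i-\hat PY)+\hat\rho\,\hat P\hat f\big].
\]
Since $\hat\rho\le1$, with probability tending to 1 all such $j$ satisfy $|\hat f_j|\ge1/(2(1+n\eps))$.

Take $n=n_k$. The number of data points in block $k$ is binomial, with mean $2^{-k-1}n_k\ge2^{k-1}$. The probability that two of them share a value of $N$ is at most $1/n_k$. With probability tending to 1, the block therefore contains at least $2^{-k-2}n_k$ values that occur exactly once. Then
\[
\|\hat f\pm f_*\|^2\ge\frac{2^{-k-2}n_k}{4(1+n_k\eps_{n_k})^2}\ge2^{k-4},
\]
which is a contradiction. \qed

\section{Conclusion}

For bounded kernels, the order $n^{-1/3}$ in the question of Fukumizu, Bach and Gretton is replaced by three exact thresholds. They are $1/n$ under finite mean square contingency, $(\log n)/n$ under compactness alone, and $n^{-1/2}$ for convergence of the canonical functions in RKHS norm. These statements concern deterministic sequences and whole classes of problems. A particular problem may tolerate less regularization.

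Two parts of the argument may be useful for other spectral algorithms. Lemmas 1.2 and 1.3 exclude accidental correlations without comparing the sample and population covariances. Lemmas 1.1 and 1.4 show that a spectral gap can replace convexity in a stability argument, and so carry convergence from the sample to new data.

\begin{thebibliography}{99}

\bibitem{Akaho} S. Akaho. A kernel method for canonical correlation analysis. International Meeting of the Psychometric Society, 2001.

\bibitem{BJ} F. Bach and M. Jordan. Kernel independent component analysis. \textit{J. Mach. Learn. Res.} 3, 2002.

\bibitem{Baker} C. Baker. Joint measures and cross-covariance operators. \textit{Trans. Amer. Math. Soc.} 186, 1973.

\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \textit{J. Mach. Learn. Res.} 2, 2002.

\bibitem{CS} J. Cai and H. Sun. Convergence rate of kernel canonical correlation analysis. \textit{Sci. China Math.} 54, 2011.

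\bibitem{DK} C. Davis and W. Kahan. The rotation of eigenvectors by a perturbation, III. \textit{SIAM J. Numer. Anal.} 7, 1970.

\bibitem{FL} Z. Fan and H. Lian. Minimax convergence rates for kernel CCA. \textit{J. Multivariate Anal.} 150, 2016.

\bibitem{FKS} J. Friedman, J. Kahn and E. Szemer\'edi. On the second eigenvalue of random regular graphs. STOC, 1989.

\bibitem{FBG} K. Fukumizu, F. Bach and A. Gretton. Statistical consistency of kernel canonical correlation analysis. \textit{J. Mach. Learn. Res.} 8:361--383, 2007.

\bibitem{GKGK} T. G\'orecki, M. Krzy\'sko, F. Gnettner and P. Kokoszka. Two approaches to multiple canonical correlation analysis for repeated measures data. arXiv:2510.04457, 2025.

\bibitem{GHW} T. Graepel, R. Herbrich and R. Williamson. From margin to sparsity. NIPS 13, 2001.

\bibitem{LT} M. Ledoux and M. Talagrand. \textit{Probability in Banach Spaces}. Springer, 1991.

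\bibitem{LMS} S. Leurgans, R. Moyeed and B. Silverman. Canonical correlation analysis when the data are curves. \textit{J. Roy. Statist. Soc. B} 55, 1993.

\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

\bibitem{MR} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \textit{C. R. Math.} 360, 2022.

\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

\bibitem{Renyi} A. R\'enyi. On measures of dependence. \textit{Acta Math. Acad. Sci. Hungar.} 10, 1959.

\bibitem{RV} M. Rudelson and R. Vershynin. Sampling from large matrices: an approach through geometric functional analysis. \textit{J. ACM} 54, 2007.

\bibitem{Rudin} C. Rudin. Stability analysis for regularized least squares regression. arXiv preprint, February 2005.

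\bibitem{Tikh} K. Tikhomirov. Level-set entropy and sparse randomized embeddings. arXiv:2607.23017, 2026.

\bibitem{Zhang} T. Zhang. Leave-one-out bounds for kernel methods. \textit{Neural Comput.} 15, 2003.

\end{thebibliography}
\end{document}
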